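\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Equilibrium Solutions of Mean-Variance and Time-Inconsistent LQ Problems under Vanishing Gaussian Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} The open-loop, feedback and mixed equilibria of a time-inconsistent problem generally differ. We ask which of them survive when decisions are executed and recorded with small independent Gaussian errors, and later selves infer the state from the records. We consider convex discrete-time linear-quadratic problems with independent shocks, at least two controls and a unique feedback equilibrium, in which the open-loop and feedback optimality conditions disagree at every date but the last. Let the recording covariance be at most $\delta$ times the execution covariance, and let the latter have condition number at most $\kappa$. As the errors and $\delta$ tend to zero, all such errors select the feedback equilibrium if and only if $\delta\sqrt\kappa\to0$. If $\delta\sqrt\kappa\to\infty$, then every square-integrable adapted control whose last decision is optimal is a limit of unique pure equilibria, for suitable covariances that may depend on past shocks. This applies to mean-variance portfolio selection with a wealth-dependent trade-off, nonnegative initial wealth, nonzero risk premia and nonsingular return covariances. If instead some asset is redundant before the last date, then for almost all deterministic error covariances no pure equilibrium exists.

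\section{Introduction}

Ni, Li, Zhang and Krstic \cite{NLZK} compare three time-consistent solutions of a multi-period portfolio problem. The market has one riskless asset with return $s_k>0$, and $m$ risky assets whose excess return vectors $O_0,\dots,O_{N-1}$ are independent and square integrable. If the amounts $a_k\in\R^m$ are held in the risky assets, wealth evolves as
\begin{equation}\label{wealth}
X_{k+1}=s_kX_k+O_k^Ta_k,\qquad X_0=x,\qquad k\in\mathbb T=\{0,\dots,N-1\}.
\end{equation}

\textbf{Problem (MV).} The investor at date $k$, called self $k$, chooses $a_k$ to minimize
$$
\Var_k(X_N)-(\mu_1\E_kX_k+\mu_2)\E_kX_N .
$$
Here $\mu_1,\mu_2>0$, and the moments are conditional on her information. When she observes her wealth, $\E_kX_k=X_k$.

The three solutions differ in what self $k$ expects to happen after she deviates. In an open-loop equilibrium \cite{HJZ}, later positions stay as they were. In a feedback equilibrium \cite{Strotz,BC,BMZ}, later selves optimize again from the new wealth. In a mixed equilibrium \cite{Mixed}, they react through a prescribed linear feedback. It is proved in \cite{NLZK} that the first two exist whenever $\E O_k\in\Ran\Cov(O_k)$ for all $k$, so that the covariances may be singular. The example of that paper has ten mixed equilibria besides these two. The theory leaves open which solution an investor should be expected to follow; see also \cite[Section 4]{HZ}.

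A classical way to choose among equilibria is to add small errors and let them vanish \cite{Selten}. For linear-quadratic (LQ) games with an exactly observed state, noise in the dynamics singles out the feedback equilibrium \cite{Basar}. In this paper each order is executed with a small error, and the executed position is recorded with another small error. Later selves see the market and the records, as would a succession of managers of one fund. Every record is then possible, and Bayes' rule determines the reaction to a deviation. One expects the feedback equilibrium to emerge if the recording error is negligible compared with the execution error.

We show that this expectation is false for vector controls, and we find the condition that makes it true. All results concern pure strategies and Gaussian errors.

\begin{itemize}
\item Theorem \ref{main} treats general convex time-inconsistent LQ problems with $m\ge2$ controls, under the hypotheses (H1) and (H2) below. It gives the exact threshold for the selection of the feedback equilibrium. Far beyond the threshold, the selected controls are precisely those whose \emph{last} decision is optimal. Each of them is the limit of the unique equilibria of a sequence of games, in which the records are arbitrarily accurate both absolutely and relative to the execution errors.
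\item Theorem \ref{mvfolk} applies this to Problem (MV) with $x\ge0$, nonzero risk premia and at least two risky assets, none of them redundant. The first $N-1$ trades can be prescribed at will. For instance, they can be those of the pre-committed policy of Li and Ng \cite{LiNg}.
\item Theorems \ref{proportional} and \ref{generic} allow singular covariances, under the range condition of \cite{NLZK}. If the two error covariances are deterministic and proportional, an equilibrium exists, and these equilibria connect the open-loop and feedback solutions. For almost all deterministic error covariances, however, an equilibrium exists if and only if $\Cov(O_k)$ is nonsingular for $k\le N-2$.
\end{itemize}

The closest earlier work concerns games with one leader and one follower. Bagwell \cite{Bagwell} showed that noise in the observation of the leader reduces the pure equilibria to those of the simultaneous game. Van Damme and Hurkens \cite{vDH} recovered the Stackelberg outcome in generic finite games by using randomized strategies. Adolph \cite{Adolph} combined observation errors with trembles. Maggi \cite{Maggi} gave the leader private information and a scalar action, and found that the relative size of the two uncertainties moves the outcome between the simultaneous and the Stackelberg outcome. Theorem \ref{proportional} is a multi-period counterpart of his result, and Lemma \ref{stage} uses the signal-jamming argument familiar from \cite{Holmstrom}. The indeterminacy theorems of \cite{FKL,WY} perturb payoffs or beliefs about payoffs, whereas here the cost functionals are commonly known. In time-inconsistent control, recent work studies stability under changes of the data \cite{LMW} and under time discretization \cite{Desmettre}, with the state observed exactly.

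The new ingredient is the following. Later selves attribute a part $Dd$ of a deviation $d$ to the recording error. Accurate records make the eigenvalues of the matrix $D$ small. But $D$ need not be symmetric, and it can approach a nonzero nilpotent matrix. We prove that nilpotent matrices of rank one already suffice to produce every outcome.

Section \ref{S2} defines the game. Section \ref{S3} characterizes its equilibria and their limits. Section \ref{S4} treats Problem (MV), and Section \ref{S5} returns to the market of \cite{LiNg}.

\section{Equilibrium solutions with errors}\label{S2}

We work with a class of problems that contains Problem (MV). Throughout, $N\ge2$. Let
\begin{equation}\label{state}
X_{k+1}=A_kX_k+B_ka_k+f_k,\qquad X_0=x\in\R^n,\qquad a_k\in\R^m .
\end{equation}
The shocks $\omega_k=(A_k,B_k,f_k)$, $k\in\mathbb T$, are independent and square integrable. They may be deterministic. Put $\F_k=\sigma(\omega_0,\dots,\omega_{k-1})$. A \emph{control} is an element of $l^2_\F$, the space of square-integrable sequences $(u_k)_{k\in\mathbb T}$ with $u_k$ measurable for $\F_k$.

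\textbf{Problem (LQ).} Let $Y_k=(X_k,a_k,\dots,X_{N-1},a_{N-1},X_N)$. Self $k$ minimizes $J_k(Y_k)$, where
\begin{equation}\label{cost}
J_k(Y)=\E_k\big[(Y-\E_kY)^TQ_k(Y-\E_kY)\big]+q_k(\E_kY).
\end{equation}
The matrix $Q_k\succeq0$ is deterministic. The function $q_k$ is a deterministic polynomial of degree at most two, which is convex when its first argument $\E_kX_k$ is held fixed.

This covers non-exponential discounting, variance terms and state-dependent linear terms. Without errors, $\E_k$ is conditional on $\F_k$.

\begin{definition}
An \emph{error structure} is a sequence $(P_k,R_k)_{k\in\mathbb T}$ of $\F_k$-measurable positive definite $m\times m$ matrices, bounded together with their inverses. The execution and recording errors are $\xi_k=P_k^{1/2}\xi_k^0$ and $\eta_k=R_k^{1/2}\eta_k^0$. The vectors $\xi_k^0,\eta_k^0$ are standard Gaussian, and are independent of one another and of the shocks. If self $k$ orders $u_k$, the executed decision and its record are
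$$
a_k=u_k+\xi_k,\qquad y_k=a_k+\eta_k .
$$
\end{definition}

Self $k$ observes the history $h_k=(\omega_0,y_0,\dots,\omega_{k-1},y_{k-1})$, and $\E_k$ is now conditional on $h_k$. She has no other observation of the state or of earlier orders. Her strategy is a Borel function $u_k=\sigma_k(h_k)$.

\begin{definition}
A profile $\sigma=(\sigma_k)_{k\in\mathbb T}$ with square-integrable orders is an \emph{equilibrium} if the following holds for every $k$ and every bounded Borel function $d$ of $h_k$. When $\sigma_k$ is replaced by $\sigma_k+d$ and the other functions are kept, the cost of self $k$ almost surely does not decrease. A deviation for which the moments entering her cost do not exist is regarded as unprofitable.
\end{definition}

\begin{remark}\label{null}
Under any profile, the conditional law of $y_k$ given $(h_k,\omega_k)$ is a nondegenerate Gaussian law. Hence all profiles give the same null sets of histories. No beliefs off the equilibrium path need to be specified, and we identify strategies that agree outside a null set.
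\end{remark}

\begin{definition}
A sequence of error structures \emph{selects} $u\in l^2_\F$ if all but finitely many of the games have a unique equilibrium, and the executed decisions $(a_k)_{k\in\mathbb T}$ of these equilibria converge to $u$ in $L^2$.
\end{definition}

\section{Characterization of the equilibrium solutions and their limits}\label{S3}

We first describe the two optimality conditions of the problem without errors. Fix $k$. Suppose that the later selves use rules $z\mapsto K_\ell z+c_\ell$, $\ell>k$, with bounded $\F_\ell$-measurable coefficients. Let $\bar Y_k(z,u)$ be the path $Y_k$ that starts from $X_k=z$, takes $a_k=u$ and then follows these rules. It is affine in $(z,u)$.

Let $\Gamma^f$ be the derivative of $\bar Y_k$ in $u$. Let $\Gamma^o$ be the derivative of $Y_k$ in $a_k$ when all later decisions are frozen. Define
\begin{equation}\label{F}
F_k^i(z,u)=\tfrac12\nabla_d\,J_k\big(\bar Y_k(z,u)+\Gamma^id\big)\Big|_{d=0},\qquad i\in\{f,o\}.
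\end{equation}
Thus $F_k^f=0$ is the feedback condition and $F_k^o=0$ is the open-loop condition. They coincide for $k=N-1$. The coefficients of $\bar Y_k$ and the entries of $\Gamma^o$ are dominated by a constant times $\prod_{\ell\ge k}(1+|\omega_\ell|)$. Therefore $F_k^f$ and $F_k^o$ are affine in $(z,u)$, with bounded $\F_k$-measurable coefficients.

Given an error structure and a profile $\sigma$, put
\begin{equation}\label{D}
D_k=R_k(P_k+R_k)^{-1},
\end{equation}
and define the following functions of the history:
$$
\hat a_k=y_k-D_k\big(y_k-\sigma_k(h_k)\big),\qquad
\hat X_{k+1}=A_k\hat X_k+B_k\hat a_k+f_k,\qquad \hat X_0=x .
$$

\begin{lemma}\label{stage}
Let $\sigma$ have square-integrable orders. Then $\hat X_k=\E_kX_k$. Suppose further that $\sigma_\ell=K_\ell\hat X_\ell+c_\ell$ for $\ell>k$, with coefficients as above. Then self $k$ has no profitable deviation if and only if, almost surely,
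\begin{equation}\label{foc}
F_k^f+D_k^T(F_k^o-F_k^f)=0\quad\text{at }(z,u)=(\hat X_k,\sigma_k).
\end{equation}
Equivalently, $P_kF_k^f+R_kF_k^o=0$ at this point.
\end{lemma}

\emph{Proof}. Put $\zeta_\ell=\xi_\ell+\eta_\ell$ and $r_\ell=\xi_\ell-(I-D_\ell)\zeta_\ell$. Since $I-D_\ell=P_\ell(P_\ell+R_\ell)^{-1}$, the vectors $\zeta_\ell,r_\ell$, $\ell\in\mathbb T$, are independent centered Gaussian vectors given $\F_N$. By induction, $h_k$ generates
$$
\G_k=\sigma(\omega_\ell,\zeta_\ell:\ell<k).
$$
Under $\sigma$ we have $a_\ell-\hat a_\ell=r_\ell$. Thus $X_k-\hat X_k$ is a linear combination of the $r_\ell$ with $\F_N$-measurable coefficients. This proves the first claim.

Let self $k$ order $\sigma_k+d$. The later selves still compute $\hat a$ and $\hat X$ from $\sigma$, so
$$
\hat a_k=\sigma_k+(I-D_k)(d+\zeta_k),\qquad a_k-\hat a_k=D_kd+r_k .
$$
For $\ell>k$,
$$
\hat a_\ell=K_\ell\hat X_\ell+c_\ell+(I-D_\ell)\zeta_\ell,\qquad a_\ell-\hat a_\ell=r_\ell .
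$$
The estimated path $(\hat X,\hat a)$ follows the later rules, whereas the difference $(X-\hat X,a-\hat a)$ evolves without feedback. By linearity,
$$
Y_k=\bar Y_k(\hat X_k,\sigma_k)+\Gamma^f(I-D_k)d+\Gamma^oD_kd+\Xi .
$$
Here $\Xi$ is square integrable and does not depend on $d$. It is a linear combination, with $\F_N$-measurable coefficients, of all the $r_\ell$ and of the $\zeta_\ell$ with $\ell\ge k$. Hence $\E[\Xi\mid\G_k\vee\F_N]=0$, and $\Xi$ adds to (\ref{cost}) only the term $\E_k[\Xi^TQ_k\Xi]$.

The shocks $\omega_k,\dots,\omega_{N-1}$ are independent of $\G_k$, and $d$ does not affect $X_k$. The cost is therefore a convex quadratic polynomial in $d$. Its gradient at zero is twice the left side of (\ref{foc}). Sufficiency follows from convexity, and necessity follows by taking constant rational $d$. Finally, $D_k^T=(P_k+R_k)^{-1}R_k$ gives the second form. \hfill$\square$

\medskip
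Equation (\ref{foc}) makes sense for any bounded adapted sequence $D=(D_k)$ of matrices, whether or not it has the form (\ref{D}). Solve it for $u$ backwards in $k$, using at each date the rules already found. We call $D$ \emph{regular} if at every date the matrix multiplying $u$ has a bounded inverse. The solutions are then rules $u=K_kz+c_k$ with bounded adapted coefficients. Write $u[D]\in l^2_\F$ for the control that they generate in (\ref{state}) without errors.

\begin{lemma}\label{regular}
i) If the sequence (\ref{D}) is regular, then $\sigma_k=K_k\hat X_k+c_k$, $k\in\mathbb T$, is the unique equilibrium.

ii) Let $D$ be regular and $D^j\to D$ in $L^\infty$. Then $D^j$ is regular for large $j$, and the coefficients of its rules converge in $L^\infty$ to those of $D$.

iii) Suppose in addition that $D^j$ comes from an error structure with $P_k^j\preceq\varepsilon_jI$, where $\varepsilon_j\to0$. Then these error structures select $u[D]$.
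\end{lemma}

\emph{Proof}. i) The formula defines a profile by forward recursion. Its orders are square integrable, and it is an equilibrium by Lemma \ref{stage}. Conversely, Lemma \ref{stage} and Remark \ref{null} show by backward induction that every equilibrium satisfies the formula. This determines $\sigma_0$, then $\hat X_1$, then $\sigma_1$, and so on.

ii) By the domination noted after (\ref{F}), the coefficients of $F_k^f$ and $F_k^o$ depend continuously in $L^\infty$ on the later $(K_\ell,c_\ell)$. Matrices with bounded inverses form an open set in $L^\infty$, on which inversion is continuous. Backward induction gives the claim.

iii) The vectors $(I-D_k^j)\zeta_k$ and $r_k$ are orthogonal in $L^2$ and have sum $\xi_k$. Each has mean square at most $m\varepsilon_j$. The claim now follows from ii) by forward induction in the equation for $\hat X$. \hfill$\square$

\medskip
For $D=0$, the recursion is backward induction with exact observation. We assume that each of its steps is strictly convex.

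\textbf{(H1)} The sequence $D=0$ is regular.

Its rules $\psi_k$ are then the unique feedback equilibrium strategy. Let $u^*=u[0]$. With $F_k^o$ computed from these rules, define the deterministic affine map
$$
\Delta_k(z)=F_k^o\big(z,\psi_k(z)\big).
$$
We have $\Delta_k(z)\neq0$ exactly when self $k$, at state $z$, would leave the feedback equilibrium if the later decisions were frozen. The second hypothesis says that the two notions disagree along at least one control.

\textbf{(H2)} There is a control whose state satisfies $\Delta_k(X_k)\ne0$ almost surely, for $k=0,\dots,N-2$.

Finally, let
$$
\U=\{u\in l^2_\F:\ u_{N-1}=\psi_{N-1}(X_{N-1})\},
$$
where $X$ is the state of $u$. The first $N-1$ components of an element of $\U$ are arbitrary.

\begin{theorem}\label{main}
Let $m\ge2$, and assume (H1) and (H2). Let $\varepsilon_j,\delta_j>0$ tend to zero, and let $\kappa_j\ge1$. Denote by $\mathcal E_j$ the set of error structures such that, for all $k$,
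$$
P_k\preceq\varepsilon_jI,\qquad R_k\preceq\delta_jP_k,\qquad \lambda_{\max}(P_k)\le\kappa_j\lambda_{\min}(P_k).
$$
Consider sequences of error structures whose $j$-th term lies in $\mathcal E_j$.
\begin{itemize}
\item[i)] Every such sequence selects the feedback equilibrium control $u^*$ if and only if $\delta_j\sqrt{\kappa_j}\to0$.
\item[ii)] If $\delta_j\sqrt{\kappa_j}\to\infty$, then a control is selected by some such sequence if and only if it belongs to $\U$.
\end{itemize}
In ii), each error structure can be chosen to take finitely many values. It is deterministic if the shocks are.
\end{theorem}

The proof uses the set of nilpotent matrices
$$
\Z=\{vw^T:\ v,w\in\R^m,\ v^Tw=0\}=\{Sww^T:\ w\in\R^m,\ S^T=-S\}.
$$
The two descriptions agree because, for $w\neq0$, the vectors $Sw$ fill $w^\perp$. We show first that every element of $\Z$ is a limit of matrices (\ref{D}) with accurate records.

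\begin{lemma}\label{realize}
Let $m\ge2$, let $D\in\Z$ have operator norm $\lambda$, and let $\varepsilon>0$ and $0<t<1$. There are $P,R\succ0$ such that $P\preceq\varepsilon I$, the condition number of $P$ is $t^{-2}$, and
$$
R\preceq(3\lambda+t)\,t\,P,\qquad R(P+R)^{-1}=D+O(t).
$$
The constant in $O(t)$ depends only on $\lambda$.
\end{lemma}

\emph{Proof}. Write $D=\lambda vw^T$ with $v,w$ orthonormal. Set
$$
M=I+(t-1)ww^T,\qquad V=(2\lambda t+t^2)I+\lambda t(vw^T+wv^T),
$$
and take $P=\varepsilon M^2$ and $R=\varepsilon MVM$. Since $0\prec V\preceq(3\lambda+t)tI$, only the last assertion needs proof. We have
$$
R(P+R)^{-1}=MV(I+V)^{-1}M^{-1},\qquad V(I+V)^{-1}=V+O(t^2).
$$
Moreover $|M|\,|M^{-1}|=1/t$, and $MVM^{-1}=D+(2\lambda t+t^2)I+\lambda t^2wv^T$. \hfill$\square$

\medskip
Next, at a single date, elements of $\Z$ can induce a dense set of decisions.

\begin{lemma}\label{algebra}
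Let $m\ge2$. Let $F^f,F^o:\R^m\to\R^m$ be affine maps without a common zero, and let $F^f$ be bijective. For a dense set of $u\in\R^m$ there is $D\in\Z$ such that $F^f+D^T(F^o-F^f)$ is bijective and vanishes at $u$.
\end{lemma}

\emph{Proof}. Use $w=F^f(u)$ as the variable. Then $F^o-F^f=Lw+e$ for a matrix $L$ and a vector $e\ne0$. Choose a skew-symmetric $S$ with $Se\neq0$, and put
$$
p(w)=w^TSe,\qquad q(w)=w^TS(Lw+e).
$$
Neither polynomial is identically zero, since $p$ is the linear part of $q$. For $w$ outside their zero sets, let $D=Sww^T/q(w)\in\Z$. Then $D^T=-ww^TS/q(w)$, so $w+D^T(Lw+e)=0$. Also,
$$
\det(I+D^TL)=1-\frac{w^TSLw}{q(w)}=\frac{p(w)}{q(w)}\ne0 .
$$
This proves the lemma. \hfill$\square$

\medskip
Lemma \ref{algebra} cannot simply be applied date by date. The maps $F_k^f$ and $F_k^o$ depend on the later rules, and (H1) and (H2) give information only when those rules are the $\psi_\ell$. The following proof overcomes this by joining the later choices to $D=0$ inside a polynomial family.

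\begin{proposition}\label{dense}
Let $m\ge2$, and assume (H1) and (H2). The controls $u[D]$, where $D$ is regular and takes finitely many values, all in $\Z$, are dense in $\U$.
\end{proposition}

\emph{Proof}. Suppose that the range of each $\omega_i$ is divided into finitely many Borel sets of positive probability. A product of such sets for $i=0,\dots,\ell-1$ will be called an $\ell$-cell. Call $(D_k,\dots,D_{N-1})$ \emph{simple} if, for some such partitions, each $D_\ell$ takes values in $\Z$ and is constant on every $\ell$-cell. By independence, the rules and the maps (\ref{F}) at date $\ell$ are then also constant on every $\ell$-cell.

\emph{Step 1: the target.} Fix $u^\circ\in\U$, with state $X^\circ$. Let $u'$ be the control of (H2), with its last component changed so that $u'\in\U$. The controls $(1-\lambda)u^\circ+\lambda u'$ belong to $\U$, and their states $X^\lambda$ are affine in $\lambda$. For $k\le N-2$, almost surely $\Delta_k(X_k^\lambda)$ vanishes for at most one $\lambda$. Hence the event $\{\Delta_k(X_k^\lambda)=0\}$ has positive probability for at most countably many $\lambda$. After an arbitrarily small change of the target, we may therefore assume that
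\begin{equation}\label{avoid}
\Delta_k(X_k^\circ)\ne0\quad\text{almost surely},\qquad k\le N-2 .
\end{equation}

We prove the following statement by backward induction.

\emph{$(I_k)$ For every $\epsilon>0$ there is a simple regular sequence $(D_k,\dots,D_{N-1})$ whose rules, started at date $k$ from $X_k^\circ$, give decisions at $L^2$-distance less than $\epsilon$ from $(u_k^\circ,\dots,u^\circ_{N-1})$.}

The statement $(I_{N-1})$ holds with $D_{N-1}=0$, and $(I_0)$ proves the proposition. Let $k\le N-2$, and take a sequence given by $(I_{k+1})$ with error less than $\epsilon/2$.

\emph{Step 2: a perturbation of the later dates.} Keep the partitions fixed. Write the value of each $D_\ell$, $\ell>k$, on each cell as $Sww^T$. This parametrizes all simple sequences on these partitions, polynomially, by a vector $\theta$ in a Euclidean space. The value $\theta=0$ gives $D=0$.

On a cell, the coefficients of (\ref{F}) are polynomials in the finitely many values of the later rules. Indeed, each conditional moment is a finite sum over the future cells. Cramer's rule, (H1) and backward induction now give two facts. First, the set of $\theta$ for which the sequence is regular and $\partial_uF_k^f$ is invertible on every $k$-cell is open, contains $0$ and has a Lebesgue-null complement. Second, on this set all the coefficients are rational functions of $\theta$ with nonvanishing denominators.

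For such $\theta$, let $e(\theta,\omega)$ be the value of $F_k^o(X_k^\circ,\cdot)$ at the zero of $F_k^f(X_k^\circ,\cdot)$. For fixed $\omega$ it is rational in $\theta$, and $e(0,\omega)=\Delta_k(X_k^\circ)$. By (\ref{avoid}), for almost every $\omega$ it vanishes only on a null set of $\theta$. By Fubini's theorem, almost every $\theta$ satisfies $e(\theta,\cdot)\ne0$ almost surely.

Choose such a $\theta$ close to the parameter of the given sequence. By Lemma \ref{regular} ii), the error in $(I_{k+1})$ stays below $\epsilon/2$. The later rules are now fixed.

\emph{Step 3: the choice at date $k$.} Fix $\epsilon'>0$ and a dense sequence $Z_1,Z_2,\dots$ in $\Z$. By Step 2, Lemma \ref{algebra} applies almost surely to the maps $F_k^f(X_k^\circ,\cdot)$ and $F_k^o(X_k^\circ,\cdot)$. So almost surely there is an index $i$ with the following property: for $D_k=Z_i$ and $z=X_k^\circ$, equation (\ref{foc}) has a unique solution, and its distance from $u_k^\circ$ is less than $\epsilon'$. The least such index is $\F_k$-measurable.

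Put $D_k=Z_i$ where this index $i$ is at most $i_0$, and $D_k=0$ elsewhere. The solution for $D_k=0$ is square integrable. Thus for large $i_0$ the resulting decision is within $2\epsilon'$ of $u_k^\circ$ in $L^2$.

Inside each $k$-cell, approximate the level sets of $D_k$ in probability by disjoint finite unions of measurable rectangles. Use only those values that make (\ref{foc}) uniquely solvable on that cell. The finitely many possible decisions are dominated by a constant times $1+|X_k^\circ|$. After refining the partitions, we therefore obtain a simple regular sequence $(D_k,\dots,D_{N-1})$ whose decision $u_k$ at $X_k^\circ$ satisfies $\|u_k-u_k^\circ\|_{L^2}<3\epsilon'$.

The next state differs from $X^\circ_{k+1}$ by $B_k(u_k-u_k^\circ)$. Hence the later decisions move by at most $C\epsilon'$ in $L^2$, where $C$ depends only on the shocks and on the rules fixed in Step 2. A small $\epsilon'$ gives $(I_k)$. \hfill$\square$

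\medskip
\emph{Proof of Theorem \ref{main}}. i) For a structure in $\mathcal E_j$, put $V=P_k^{-1/2}R_kP_k^{-1/2}\preceq\delta_jI$. Then
$$
D_k=P_k^{1/2}V(I+V)^{-1}P_k^{-1/2},\qquad |D_k|\le\delta_j\sqrt{\kappa_j}.
$$
If this bound tends to zero, (H1) and Lemma \ref{regular} show that $u^*$ is selected.

Otherwise $\delta_j\sqrt{\kappa_j}\ge c>0$ along a subsequence, and on it $\kappa_j\to\infty$. By (H2), $e=\Delta_0(x)\ne0$. Take $D_k=0$ for $k\ge1$, and $D_0=ew^T$ with $0\neq w\perp e$. Choose $w$ so small that $D$ is regular and $3|D_0|<c$. Since $D_0^Te\neq0$, the decision $u_0^*$ does not solve (\ref{foc}), and so $u[D]\ne u^*$. Apply Lemma \ref{realize} with $t=\kappa_j^{-1/2}$. For large $j$ in the subsequence it gives structures in $\mathcal E_j$, and by Lemma \ref{regular} they select $u[D]$.

ii) Let $D$ be as in Proposition \ref{dense}. Apply Lemma \ref{realize} to each of its finitely many values, with $\varepsilon=\varepsilon_j$ and $t=\kappa_j^{-1/2}\to0$. Since $\delta_j/t\to\infty$, the resulting structures lie in $\mathcal E_j$ for large $j$. By Lemma \ref{regular} they select $u[D]$. Proposition \ref{dense} and a diagonal choice give a sequence that selects any prescribed element of $\U$.

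Conversely, every equilibrium has $a_{N-1}=\psi_{N-1}(\hat X_{N-1})+\xi_{N-1}$. The vectors $\xi_k$ and $r_k$ tend to zero in $L^2$, and hence so does $X_{N-1}-\hat X_{N-1}$. Every selected control therefore belongs to $\U$. \hfill$\square$

\begin{remark}\label{agree}
The outcome of every open-loop or mixed equilibrium belongs to $\U$. In the regime of ii) each of them is selected by suitable errors, but so is every other element of $\U$.

Some disagreement between the two notions is needed. If $\Delta_k\equiv0$ for all $k$, then both terms of (\ref{foc}) vanish at $u=\psi_k(z)$. In that case $\sigma_k=\psi_k(\hat X_k)$ is an equilibrium for every error structure.
\end{remark}

\begin{remark}
An arbitrarily small present bias is enough for (H2). Let $X_{k+1}=X_k+a_k$ in $\R^m$, with $x\ne0$ and $0<\phi<1$, and let
$$
J_k=\E_k\Big[|a_k|^2+\phi\Big(\sum_{\ell>k}|a_\ell|^2+|X_N|^2\Big)\Big].
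$$
Then (H1) holds. Under the feedback rules, write $\sum_{\ell\ge k}|a_\ell|^2+|X_N|^2=p_k|X_k|^2$ and $X_N=\pi_kX_k$. Backward induction from $p_N=\pi_N=1$ gives $p_k,\pi_k>0$ and
$$
\frac{p_k}{\pi_k}=\frac{1+\phi^2p_{k+1}}{1+\phi p_{k+1}}\,\frac{p_{k+1}}{\pi_{k+1}},\qquad
\Delta_k(z)=\frac{\phi(\pi_{k+1}-p_{k+1})}{1+\phi p_{k+1}}\,z .
$$
Thus $p_k<\pi_k$ for $k\le N-1$, and the zero control verifies (H2). For $m\ge2$, Theorem \ref{main} applies with deterministic error covariances.
\end{remark}

\section{Mean-variance portfolio selection}\label{S4}

Multiply $X_k$ by $\rho_k=s_k\cdots s_{N-1}$ and $O_k$ by $\rho_{k+1}$, where $\rho_N=1$. Keeping the same letters, (\ref{wealth}) becomes $X_{k+1}=X_k+O_k^Ta_k$. The cost becomes $\Var_k(X_N)-2\gamma_k(\E_kX_k)\E_kX_N$, where
$$
\gamma_k(z)=\nu_kz+\nu,\qquad \nu_k=\frac{\mu_1}{2\rho_k},\qquad \nu=\frac{\mu_2}2 .
$$
Put $b_k=\E O_k$, $\Sigma_k=\Cov(O_k)$ and $H_k=b_k^T\Sigma_k^\dagger b_k$, where $\dagger$ is the Moore--Penrose inverse. Throughout this section we assume
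\begin{equation}\label{range}
x\ge0,\qquad 0\ne b_k\in\Ran\Sigma_k,\quad k\in\mathbb T .
\end{equation}

A position in $\Ker\Sigma_k$ then has zero excess return, and we call it \emph{redundant}. Adding redundant positions to the later strategies changes neither $X$ nor $\hat X$, even after a deviation of self $k$. So Lemma \ref{stage} remains valid when the later rules are affine up to such positions.

Suppose that the rules after date $k$ are deterministic. Without errors they give $X_N=\Lambda X_{k+1}+\Theta$, with $(\Lambda,\Theta)$ independent of $O_k$. Write
$$
\alpha_{k+1}=\E\Lambda,\qquad\beta_{k+1}=\Var\Lambda,\qquad\chi_{k+1}=\Cov(\Lambda,\Theta),
$$
so that $(\alpha_N,\beta_N,\chi_N)=(1,0,0)$. We omit the index $k+1$ on these three numbers. The terminal components of $\Gamma^o$ and $\Gamma^f$ are $O_k^T$ and $\Lambda O_k^T$. Hence
\begin{equation}\label{Fmv}
\left\{\begin{array}{l}
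F_k^o(z,u)=\alpha\Sigma_ku-\gamma_k(z)b_k,\\[1mm]
F_k^f(z,u)=\big[(\alpha^2+\beta)\Sigma_k+\beta b_kb_k^T\big]u+\big(\beta z+\chi-\alpha\gamma_k(z)\big)b_k .
\end{array}\right.
\end{equation}

We begin with proportional errors, for which the existence results of \cite{NLZK} persist.

\begin{theorem}\label{proportional}
Assume (\ref{range}). Let $g_kR_k=(1-g_k)P_k$, with constants $g_k\in(0,1)$. Then an equilibrium exists and is unique up to redundant positions. Its rule at date $k$ is
\begin{equation}\label{rule}
u=\frac{\bar\alpha\,\gamma_k(z)-g_k(\beta z+\chi)}{p+g_k\beta H_k}\,\Sigma_k^\dagger b_k,
\end{equation}
where $\bar\alpha=g_k\alpha+1-g_k$ and $p=g_k(\alpha^2+\beta)+(1-g_k)\alpha$. These rules are continuous in $(g_k)\in[0,1]^N$. They give the open-loop equilibrium for $g_k\equiv0$ and the feedback equilibrium for $g_k\equiv1$.
\end{theorem}

\emph{Proof}. Here $D_k=(1-g_k)I$, and (\ref{foc}) reads
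$$
\big[p\Sigma_k+g_k\beta b_kb_k^T\big]u=\big[\bar\alpha\gamma_k(z)-g_k(\beta z+\chi)\big]b_k .
$$
Suppose that $\alpha>0$. Then $p,\bar\alpha>0$, and the solutions are (\ref{rule}) plus an element of $\Ker\Sigma_k$. With $K_k$ the slope of (\ref{rule}),
\begin{equation}\label{alpha}
\alpha_k=\alpha(1+b_k^TK_k)=\alpha\,\frac{p+\bar\alpha\nu_kH_k}{p+g_k\beta H_k}>0 .
\end{equation}
Since $\alpha_N=1$, the recursion can be carried out for all $(g_k)\in[0,1]^N$, with positive denominators. Existence and uniqueness follow from Lemma \ref{stage}, as in Lemma \ref{regular} i). At the two end points the equations are $F_k^o=0$ and $F_k^f=0$. \hfill$\square$

\medskip
For deterministic later rules with $\alpha^2+\beta>0$, (\ref{Fmv}) shows that the value of $F_k^o(z,\cdot)$ at a zero of $F_k^f(z,\cdot)$ is
\begin{equation}\label{gap}
-\,\frac{\beta(1+H_k)\gamma_k(z)+\alpha(\beta z+\chi)}{\alpha^2+\beta+\beta H_k}\;b_k .
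\end{equation}

\begin{lemma}\label{sign}
Assume (\ref{range}). For the feedback rules, $\alpha_k>0$, $\beta_k>0$ and $\chi_k\ge0$ for $k\le N-1$. Consequently, for these rules and $k\le N-2$, the affine function (\ref{gap}) is nonconstant and has no zero in $[0,\infty)$.
\end{lemma}

\emph{Proof}. By (\ref{alpha}), $\alpha_k>0$ and $1+b_k^TK_k>0$. Next, $\beta_{N-1}=\nu_{N-1}^2H_{N-1}>0$. For $k\le N-2$, conditioning on $O_k$ gives $\beta_k\ge\beta\,\E(1+O_k^TK_k)^2>0$.

The coefficient of $z$ in the equation $F_k^f=0$ gives $\Cov\big(\Lambda O_k,\Lambda(1+O_k^TK_k)\big)=\nu_k\alpha b_k$. Together with (\ref{rule}) for $g_k=1$, this yields
$$
\chi_k=\nu_k\alpha\,b_k^Tc_k+(1+b_k^TK_k)\chi
=\frac{\nu_k\nu\alpha^2H_k+(\alpha^2+\beta)\chi}{\alpha^2+\beta+\beta H_k}\ge0 .
$$
The last assertion follows from these signs. \hfill$\square$

\begin{theorem}\label{mvfolk}
Assume (\ref{range}), $m\ge2$ and $\Sigma_k\succ0$ for all $k$.
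\begin{itemize}
\item[i)] Theorem \ref{main} holds for Problem (MV). In particular, if $\delta_j\sqrt{\kappa_j}\to\infty$, then any square-integrable adapted trades $u_0,\dots,u_{N-2}$ are the first $N-1$ trades of a selected control.
\item[ii)] Let $\delta_j\sqrt{\kappa_j}\to\infty$, and let $K_0^\circ,\dots,K_{N-2}^\circ\in\R^m$ be arbitrary. There are deterministic error structures in $\mathcal E_j$ that have, for large $j$, a unique equilibrium $\sigma_k=K_k^j\hat X_k+c_k^j$, with $K_k^j\to K_k^\circ$ for $k\le N-2$.
\end{itemize}
\end{theorem}

\emph{Proof}. i) Hypothesis (H1) follows from (\ref{Fmv}) and $\alpha>0$. Under the zero control, wealth stays nonnegative. So Lemma \ref{sign} gives (H2).

ii) The slope $K_k$ solves (\ref{foc}) with $F_k^i$ replaced by the map $K\mapsto F_k^i(1,K)-F_k^i(0,0)$. For the feedback continuation these two maps have no common zero, because (\ref{gap}) is nonconstant.

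Suppose that deterministic $D_{k+1},\dots,D_{N-1}\in\Z$ are regular and give slopes close to their targets. As in Step 2 of Proposition \ref{dense}, with trivial partitions, an arbitrarily small change of these matrices makes the hypotheses of Lemma \ref{algebra} hold at date $k$. That lemma then gives $D_k\in\Z$ with $K_k$ close to $K_k^\circ$. Backward induction yields a deterministic regular $D$ whose slopes are arbitrarily close to the targets. Lemmas \ref{realize} and \ref{regular} and a diagonal choice complete the proof. \hfill$\square$

\begin{remark}
Both $\mu_1>0$ and $m\ge2$ matter. If $\mu_1=0$, the feedback rules do not depend on wealth. Then $\beta=\chi=0$, the expression (\ref{gap}) vanishes, and Remark \ref{agree} applies. If $m=1$, then $D_{N-2}\in(0,1)$ and both maps in (\ref{Fmv}) are increasing in $u$ at date $N-2$. For every error structure, the order at that date lies between the open-loop and feedback orders.
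\end{remark}

We now return to singular covariances. A deviation by a redundant position costs the deviating self nothing directly. If the errors are not proportional, it can still change the wealth estimated by her successors. This produces more optimality conditions than she has effective decisions.

\begin{theorem}\label{generic}
Assume (\ref{range}), and consider deterministic error structures, with Lebesgue measure on the entries of the symmetric matrices $(P_k,R_k)_{k\in\mathbb T}$.
\begin{itemize}
\item[i)] If $\Sigma_0,\dots,\Sigma_{N-2}$ are nonsingular, almost every error structure has an equilibrium. It is unique up to redundant positions at the last date.
\item[ii)] If one of $\Sigma_0,\dots,\Sigma_{N-2}$ is singular, almost every error structure has no equilibrium.
\end{itemize}
\end{theorem}

\emph{Proof}. Up to redundant positions, the last rule is $\gamma_{N-1}(z)\Sigma_{N-1}^\dagger b_{N-1}$. Let $k\le N-2$ be the last date at which $\Sigma_k$ is singular, with $k=-1$ if there is none.

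For $k<\ell\le N-2$, solve $P_\ell F_\ell^f+R_\ell F_\ell^o=0$ backwards, regarding $P_\ell$ and $R_\ell$ as arbitrary symmetric matrices. The determinants and the rules are rational functions of their entries. At $(P_\ell,R_\ell)=(I,0)$ the determinants are nonzero and we obtain the feedback rules. So for almost every choice, the rules after date $k$ exist and are uniquely determined. Lemma \ref{stage} now gives i).

Let $k\ge0$, and let $z_0=X_0\ge0$. By rationality and Lemma \ref{sign}, for almost every choice of the later matrices we have $\alpha^2+\beta>0$, and the value $e$ of (\ref{gap}) at $z_0$ is nonzero. Fix such a choice, and put $E=\Ran\Sigma_k$.

Both maps in (\ref{Fmv}) take values in $E$ and depend only on the projection of $u$ onto $E$. Moreover $F_k^f(z_0,\cdot)$ is a bijection of $E$. In the variable $w=F_k^f(z_0,u)\in E$, we have $F_k^o=Lw+e$ for a linear map $L$ of $E$. Equation (\ref{foc}) at $z_0$ becomes
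$$
(P_k+R_kL)w+R_ke=0 .
$$
It has no solution if the linear map
\begin{equation}\label{inj}
E\times\R\to\R^m,\qquad (w,\lambda)\mapsto(P_k+R_kL)w+\lambda R_ke,
\end{equation}
is injective.

Choose $0\ne v\in\Ker\Sigma_k$, and take $P_k=I$ and $R_k=t(ve^T+ev^T)$. Then $R_ke=t|e|^2v$. After rescaling $\lambda$, the map (\ref{inj}) tends to the injective map $(w,\lambda)\mapsto w+\lambda v$ as $t\to0$. So some maximal minor of (\ref{inj}) is a nonzero polynomial in $(P_k,R_k)$. Hence (\ref{inj}) is injective for almost every pair.

For such a pair, the wealth levels $z$ at which (\ref{foc}) is solvable form an affine subset of $\R$ that omits $z_0$. There is thus at most one such level. If $k=0$, then $\hat X_0=z_0$ and no equilibrium exists. If $k\ge1$, then under any profile
$$
\hat X_k=\hat X_{k-1}+O_{k-1}^T\sigma_{k-1}+O_{k-1}^T(I-D_{k-1})\zeta_{k-1}.
$$
Given $h_{k-1}$ and $O_{k-1}$, this variable is Gaussian, with positive variance on $\{O_{k-1}\ne0\}$. That event has positive probability, so $\hat X_k$ is not almost surely constant. Condition (\ref{foc}) therefore fails with positive probability. Fubini's theorem completes the proof. \hfill$\square$

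\medskip
Part ii) applies in particular inside every open set of error structures, however small the errors, however accurate the records and however close $P_k$ is to a multiple of the identity. Thus nondegeneracy, which is unnecessary under exact observation, is needed for the generic existence of pure equilibria in the presence of errors.

\section{Revisiting the market of Li and Ng}\label{S5}

The errors in Theorem \ref{main} ii) are tailored to the target and are badly conditioned. The example of \cite{LiNg,NLZK} shows that much simpler errors already have a large effect. In the original units, it has $N=4$, $s_k=1.04$, $\mu_1=\mu_2=1$ and
$$
b=\begin{bmatrix}0.122\\0.206\\0.188\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}0.0146&0.0187&0.0145\\0.0187&0.0854&0.0104\\0.0145&0.0104&0.0289\end{bmatrix}.
$$
Consider date $2$, with estimated wealth equal to $1$. Since $b^T\Sigma^{-1}b\approx1.462$, the two gradients are
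$$
F^o\approx1.8418\,\Sigma u-1.04\,b,\qquad
F^f\approx3.5018\,\Sigma u+(0.3655\,b^Tu-1.0254)\,b .
$$
Take $P_2=\varepsilon I$ and a diagonal $R_2$, so that all the errors at this date are independent across assets. Solving $P_2F^f+R_2F^o=0$ gives the following orders, which do not depend on $\varepsilon$.\footnote{The feedback row uses the gain $(0.119,0.193,0.686)^T$. This is the value given by the recursion in \cite{NLZK}; the gain printed in the arXiv version of its example is different.}

\begin{center}
\begin{tabular}{l|rrr}
 & asset 1 & asset 2 & asset 3\\ \hline
feedback equilibrium & $0.24$ & $0.39$ & $1.39$\\
open-loop equilibrium & $0.54$ & $0.87$ & $3.09$\\
$R_2=\varepsilon I$ & $0.33$ & $0.54$ & $1.92$\\
$R_2=\varepsilon\diag(1/9,1/99,1/99)$ & $0.61$ & $0.33$ & $1.23$\\
$R_2=\varepsilon\diag(1/9,9,9)$ & $-5.89$ & $1.83$ & $5.58$\\
$R_2=\varepsilon\diag(9,1/9,1/9)$ & $6.07$ & $-0.55$ & $-1.11$
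\end{tabular}
\end{center}

The first three rows hold the risky assets in the same proportions, as Theorem \ref{proportional} requires. So do the equilibrium portfolios computed in \cite{NLZK}. When the assets are recorded with unequal accuracy, these proportions are lost. In the last two rows, the investor sells short or buys about six times her wealth in the first asset, depending only on the relative sizes of errors that may all be arbitrarily small.

Our uniqueness and nonexistence statements do not cover randomized strategies. In view of \cite{vDH}, such strategies may give further equilibria, and their limits are not determined here.

\end{document}
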